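# Partial Hard Thresholding: A Short Proof of Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about a sparse recovery algorithm is how long it must run before it finds the support of the signal. For partial hard thresholding (PHT), Shen and Li [NIPS, 2017] stated a bound of $O(s\kappa\log\kappa)$ iterations, where $s$ is the sparsity and $\kappa$ is a restricted condition number. We give a short proof, based on one descent inequality and one elementary integral. It yields the stronger bound $O(s\kappa)$ under a weaker signal condition. We obtain their theorem under the restricted isometry property in full, including its explicit iteration count. We obtain their relaxed-sparsity theorem whenever the freedom parameter $r$ is at least $s/4$. For small $r$ we show that the latter theorem is false as stated, and we prove it with a corrected sparsity requirement.

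## 1 Introduction

We study the recovery of the support of an arbitrary $s$-sparse signal $\bar x\in\mathbb R^d$ from a loss function $F$ that encodes the data. The algorithm is partial hard thresholding, due to Jain, Tewari and Dhillon [5, 6]. It maintains $k$ coordinates and exchanges at most $r$ of them per iteration. Its extreme cases are hard thresholding pursuit (HTP) [4] and orthogonal matching pursuit with replacement (OMPR) [5].

The main result of Shen and Li [12] is that PHT finds the support within $O(s\kappa\log\kappa)$ iterations, however widely the magnitudes of the nonzero entries vary. It has one version under the restricted isometry property (RIP) and one under relaxed sparsity $k>s$. A third version assumes neither, but allows the algorithm to stop early. Related results for HTP appear in [2, 11, 14].

The argument in [12] follows Bouchot, Foucart and Hitczenko [2], as does the analysis of two-stage methods in [9]. It first establishes a geometric contraction of the error. It then shows that, once the largest entries of the signal are captured, the next ones follow. Finally it cuts the sorted signal into bands of comparable magnitude and sums the waiting times. For orthogonal matching pursuit (OMP), the proof of Zhang [15] and its simplification by Cohen, Dahmen and DeVore [3] also use an induction over scales. Somani et al. [13] obtain $O(s\kappa\log\kappa)$ iterations for OMP.

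Our proof needs no contraction, sorting or induction over scales. An iteration lowers $F$ by a multiple of the squared largest gradient entry. The same gradient entry bounds the remaining decrease by a sum with one term per coordinate of $\bar x$. After one integration, each coordinate accounts for $O(\kappa)$ iterations, whatever its magnitude.

The other ingredients are known. The descent inequality is a variant of one in [5]. Bounding the objective gap by the gradient at a restricted minimizer is standard [10, 15], and relaxing the sparsity goes back to [7, 10]. The passage from objective values to supports is used in [1, 12, 14]. We have not found the counting argument, Lemma 7, in earlier work.

**Contribution.** We derive all three versions of the result from the same counting argument. The proof removes the factor $\log\kappa$ from the iteration bound and the factor $\sqrt\kappa$ from the signal condition, which answers two questions in [12]. One part of the original statement cannot be proved: Theorem 4 of [12] asserts that $k=s+O(\kappa^2\min\{r,s\})$ suffices, and we give noiseless counterexamples for small $r$. We prove that $k=O(\kappa^2s)$ suffices for every $r$.

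**Roadmap.** Section 2 gives the algorithm and the results, Section 3 the proofs, and Section 4 the counterexamples. Section 5 concludes. The appendices serve only to match the explicit constants of [12].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $x_T$ for $x$ with the entries outside $T$ set to zero. The set $\operatorname{supp}(x,j)$ indexes the $j$ entries of largest magnitude, with ties broken by a fixed rule. The operator $\mathrm{HT}_j$ keeps only those entries, and $\nabla_jF(x)=\mathrm{HT}_j(\nabla F(x))$. The target $\bar x$ has support $S$ of size $s\ge1$, and $\bar x_{\min}=\min_{i\in S}|\bar x_i|$.

## 2 Partial Hard Thresholding

Fix a sparsity $s\le k\le d$, a freedom parameter $1\le r\le k$ and a step size $\eta>0$. One iteration of PHT($r$) is

$$
\begin{aligned}
z^{t+1}&=x^t-\eta\nabla F(x^t), &
J^{t+1}&=S^t\cup\operatorname{supp}(\nabla F(x^t),r),\\
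S^{t+1}&=\operatorname{supp}\big(\mathrm{HT}_k(z^{t+1}_{J^{t+1}})\big),\qquad &
x^{t+1}&=\operatorname*{arg\,min}_{\operatorname{supp}(x)\subset S^{t+1}}F(x).
\end{aligned}
$$

As the proofs in [12] also require, $x^0$ minimizes $F$ over the vectors supported in some set $S^0$ with $|S^0|\le k$. An example is $x^0=0$ and $S^0=\emptyset$. Any other start has this form after one iteration. The algorithm *terminates at $t$* if no new index enters, that is, if $S^{t+1}\subset S^t$. The iterate then never changes again.

**Definition 1.** A differentiable function $F$ has restricted strong convexity (RSC) and restricted smoothness (RSS) at level $K$, with parameters $0<m\le M$, if

$$
\frac m2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac M2\|y-x\|^2
$$

whenever $\|y-x\|_0\le K$. The condition number is $\kappa=M/m$.

Throughout, $F$ satisfies Definition 1 at level $2k$. In the notation of [12], $m=\rho^-_{2k}$ and $M=\rho^+_{2k}$. Parameters valid at a higher level may also be used.

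### 2.1 Deterministic Analysis

The next three statements carry the same numbers as their counterparts in [12]. Two of them use the signal condition

$$
\bar x_{\min}>\frac2m\|\nabla_{k+s}F(\bar x)\| \tag{1}
$$

and, for $\eta<1/M$, the iteration count

$$
N_0=\left\lfloor\frac{4\kappa s}{1-\eta^2M^2}\right\rfloor+1. \tag{2}
$$

**Proposition 2.** *Let $k=s$ and $\eta<1/M$, and assume (1). Then PHT($r$) either terminates at some $t<N_0$, or satisfies $\operatorname{supp}(x^t)=S$ for all $t\ge N_0$.*

When $\eta$ is a fixed fraction of $1/M$, as in the asymptotic bounds of [12], we have $N_0=O(s\kappa)$. Proposition 2 of [12] has the bound $O(s\kappa\log\kappa)$, and it has $4\sqrt2+2\sqrt\kappa$ in place of the constant $2$ in (1).

An RIP condition rules out early termination.

**Theorem 3.** *Let $k=s$ and $\eta=\eta'/M$, where $\kappa-1/\sqrt8\le\eta'\le1$. Assume that*

$$
\bar x_{\min}\ge\frac8m\|\nabla_sF(\bar x)\|.
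$$

*Then PHT($r$) reaches $\operatorname{supp}(x^t)=S$ within $(5\kappa-\frac{10}3)s$ iterations, and keeps this support.*

Theorem 3 of [12] has stronger hypotheses and a larger iteration bound, as we check in Appendix A. In particular, for OMPR it requires $\kappa-1=O(1/\sqrt s)$, whereas the condition above does not involve $s$.

A larger support also rules out early termination, with no restriction on $\kappa$.

**Theorem 4.** *Let $\eta<1/M$ and $k\ge s/(\eta m)^2$, and assume (1). Then PHT($r$) satisfies $S\subset\operatorname{supp}(x^t)$ for all $t\ge N_0$.*

For example, if $\eta=1/(2M)$ and $k\ge4\kappa^2s$, then $\frac{16}3\kappa s+1$ iterations suffice. Theorem 4 of [12] assumes instead that

$$
k\ge s+\Big(1+\frac4{\eta^2m^2}\Big)\min\{r,s\}. \tag{3}
$$

For $r\ge s/4$, this implies our requirement on $k$, and their theorem follows with its explicit bound (Appendix A). For $r<s/4$, we prove their conclusion under our requirement on $k$ in place of (3). Some such change is necessary.

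**Proposition 5.** *Let $0<m<M$ and*

$$
s\le k<\frac{(1-1/\kappa)^2}{4}\cdot\frac{s}{\eta^2m^2}.
$$

*There are a quadratic $F$ with parameters $m,M$ at every level, an $s$-sparse $\bar x$ with $\nabla F(\bar x)=0$, and a starting point such that, for every $r$, PHT($r$) never selects an index of $S$.*

Take $m=1$, $M=3$, $\eta=1/6$, $r=1$, $s=50$ and $k=195$. Then (3) holds, and so does the signal condition of [12], since there is no noise. Yet Proposition 5 applies, because $195<200$. The proposition also shows that, as $\kappa\to\infty$, our requirement on $k$ is optimal up to a factor of $4$. Axiotis and Sviridenko [1] earlier proved a sparsity lower bound of order $s\kappa^2$ for OMPR as a method of minimizing $F$.

### 2.2 Statistical Results

Consider linear regression $y=X\bar x+w$ with $n$ samples and noise $w\sim\mathcal N(0,\omega^2I)$. Suppose that the columns of the fixed design $X$ have norm at most $\sqrt n$, and that $F(x)=\|y-Xx\|^2/(2n)$ satisfies Definition 1. Each entry of $\nabla F(\bar x)$ is a centered Gaussian of variance at most $\omega^2/n$. By a union bound, with probability at least $1-2/d$ all entries have magnitude at most $2\omega\sqrt{\log d/n}$. On this event, (1) holds as soon as

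$$
n>\frac{16\,\omega^2(k+s)\log d}{m^2\,\bar x_{\min}^2}.
$$

## 3 Proofs

For an iterate $x=x^t$, write

$$
g=\nabla F(x),\qquad \gamma_t=\|g\|_\infty,\qquad A=S\setminus\operatorname{supp}(x),\qquad B=\operatorname{supp}(x)\setminus S,
$$

and let $\xi_t$ be the $k$-th largest magnitude among the entries of $x$. Since $x$ minimizes $F$ on $S^t$, the gradient $g$ vanishes on $S^t$. Hence $\langle g,x-\bar x\rangle=-\langle g_A,\bar x_A\rangle$, and RSC gives

$$
F(x^t)-F(\bar x)\le\sum_{i\in A}\Big(\gamma_t|\bar x_i|-\frac m2\bar x_i^2\Big)-\frac m2\|x_B\|^2. \tag{4}
$$

If $\xi_t>0$, then $|B|=k-s+|A|\ge(k/s)|A|$. So in all cases

$$
\|x_B\|^2\ge\frac ks\,|A|\,\xi_t^2. \tag{5}
$$

We use three lemmas. The first describes one iteration.

**Lemma 6.** *Let $\eta\le1/M$. If PHT($r$) terminates at $t$, then $\xi_t\ge\eta\gamma_t$. Otherwise $\gamma_t>0$, $\xi_t\le\eta\gamma_t$, and*

$$
F(x^t)-F(x^{t+1})\ge\frac{\gamma_t^2-M^2\xi_t^2}{2M}.
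$$

*In particular, $F(x^t)$ is nonincreasing.*

*Proof.* The vector $z^{t+1}$ equals $x$ on $S^t$ and $-\eta g$ elsewhere. List the nonzero entries of $x$, padded with zeros to length $k$, and put $I=S^{t+1}\setminus S^t$. Comparing by magnitude, thresholding replaces the $|I|$ smallest members of the list by the $|I|$ largest entries of $-\eta g$. Every newcomer is nonzero and at least as large as every displaced member. Thus $I\ne\emptyset$ implies $\gamma_t>0$ and $\xi_t\le\eta\gamma_t$. Conversely, $\xi_t<\eta\gamma_t$ forces $I\neq\emptyset$.

Suppose $I\ne\emptyset$, and let $O=\operatorname{supp}(x)\setminus S^{t+1}$. The vector $x-x_O-g_I/M$ is supported in $S^{t+1}$, so RSS gives

$$
F(x^{t+1})\le F(x-x_O-g_I/M)\le F(x)-\frac{\|g_I\|^2-M^2\|x_O\|^2}{2M}.
$$

Pair the newcomers with the displaced members, matching the largest newcomer with the smallest member. This pair contributes $\gamma_t^2-M^2\xi_t^2$ to the numerator. Every pair contributes a nonnegative amount, because $\eta M\le1$. $\square$

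The second lemma is the heart of the proof. It needs no signal condition.

**Lemma 7.** *Let $\theta>0$. Suppose that*

$$
\gamma_t>0\quad\text{and}\quad F(x^t)-F(x^{t+1})\ge\frac{\theta\gamma_t^2}{2M}\qquad\text{for }0\le t<N. \tag{6}
$$

*If $F(x^N)\ge F(\bar x)$, then $N\le4\kappa s/\theta$. The same holds with any vector supported in $S$ in place of $\bar x$.*

*Proof.* Write $a_+=\max\{a,0\}$. For every $\tau>0$,

$$
\frac\theta{2M}\sum_{t<N:\ \gamma_t\le\tau}\gamma_t^2\ \le\ \sum_{i\in S}\Big(\tau|\bar x_i|-\frac m2\bar x_i^2\Big)_+. \tag{7}
$$

Indeed, if the left sum is nonempty, let $t_0$ be its first index. By (6), the left side is at most $F(x^{t_0})-F(x^N)\le F(x^{t_0})-F(\bar x)$. Now apply (4), with $\gamma_{t_0}\le\tau$.

Integrate (7) over $(0,\infty)$ against $2\tau^{-3}\,d\tau$. For all $\gamma,a>0$,

$$
\int_\gamma^\infty\gamma^2\,\frac{2\,d\tau}{\tau^3}=1,
\qquad
\int_{ma/2}^\infty\Big(\tau a-\frac m2a^2\Big)\frac{2\,d\tau}{\tau^3}=\frac4m-\frac2m=\frac2m.
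$$

Therefore $\theta N/(2M)\le2s/m$. About $\bar x$, we used only that it vanishes outside $S$. $\square$

The third lemma passes from objective values to supports.

**Lemma 8.** *Assume (1). If $x$ is $k$-sparse and $F(x)\le F(\bar x)$, then $S\subset\operatorname{supp}(x)$.*

*Proof.* By RSC,

$$
0\ge F(x)-F(\bar x)\ge\frac m2\|x-\bar x\|^2-\|\nabla_{k+s}F(\bar x)\|\,\|x-\bar x\|.
$$

Hence $\|x-\bar x\|\le\frac2m\|\nabla_{k+s}F(\bar x)\|<\bar x_{\min}$. $\square$

*Proof of Proposition 2.* Suppose that the algorithm does not terminate before $N_0$. Lemma 6 gives (6) with $N=N_0$ and $\theta=1-\eta^2M^2$. Since $N_0>4\kappa s/\theta$, Lemma 7 forces $F(x^{N_0})<F(\bar x)$. By monotonicity and Lemma 8, $S\subset\operatorname{supp}(x^t)$ for all $t\ge N_0$. This holds for every $k\ge s$, and for $k=s$ the inclusion is an equality. $\square$

*Proof of Theorem 3.* We first show that

$$
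\operatorname{supp}(x^t)\ne S\quad\Longrightarrow\quad\gamma_t>0\ \text{ and }\ \xi_t\le\tfrac25\eta\gamma_t. \tag{8}
$$

Here $A\ne\emptyset$. Put $U=S\cup\operatorname{supp}(x)$, $h=x-\bar x$, $q=(g-\nabla F(\bar x))_U$ and $\varepsilon=\|\nabla_sF(\bar x)\|$. On $\mathbb R^U$, the function $F$ is $m$-strongly convex and $M$-smooth. Strong convexity gives

$$
\|q\|\ge m\|h\|\ge m\bar x_{\min}\ge8\varepsilon,
$$

and in particular $q\ne0$. The textbook co-coercivity inequality for such functions [8, Theorems 2.1.5 and 2.1.12] reads $(m+M)\langle q,h\rangle\ge mM\|h\|^2+\|q\|^2$. Completing the square gives

$$
\Big\|Mh-\frac{\kappa+1}2q\Big\|\le\frac{\kappa-1}2\|q\|.
$$

On $B$ we have $h_B=x_B$ and $\|q_B\|\le\varepsilon\le\|q\|/8$. Therefore

$$
M\|x_B\|\le\Big(\frac{\kappa-1}2+\frac{\kappa+1}{16}\Big)\|q\|=\frac{9\kappa-7}{16}\|q\|\le0.325\,\eta'\|q\|,
$$

where we used $9\kappa-7\le9\eta'-3.8\le5.2\eta'$. On the other hand,

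$$
\sqrt{|A|}\,\gamma_t\ge\|g_A\|=\|g_U\|\ge\|q\|-\sqrt2\,\varepsilon\ge0.82\,\|q\|.
$$

Together with (5), these two bounds prove (8), since $0.325/0.82<2/5$.

Let $x^\star$ minimize $F$ over the vectors supported in $S$. Condition (1) holds because $\|\nabla_{2s}F(\bar x)\|\le\sqrt2\,\varepsilon$. By Lemma 8, every $s$-sparse $x$ with $F(x)\le F(x^\star)$ has support $S$, and so equals $x^\star$. Thus $F(x^t)\ge F(x^\star)$ for all $t$. Moreover, an iterate with support $S$ equals $x^\star$, and by monotonicity so do all later ones.

Suppose that $\operatorname{supp}(x^t)\ne S$ for all $t<N$. By (8) and Lemma 6, condition (6) holds with $\theta=21/25$. Lemma 7, applied to $x^\star$, already gives $N\le5\kappa s$. For this particular target, the constant $4\kappa$ in Lemma 7 improves to $4\kappa-13/5$ (Lemma 9 in Appendix B). Hence

$$
N\le\frac{25}{21}\Big(4\kappa-\frac{13}5\Big)s\le\Big(5\kappa-\frac{10}3\Big)s.\qquad\square
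$$

*Proof of Theorem 4.* If the algorithm does not terminate before $N_0$, the proof of Proposition 2 applies. If it terminates at $t<N_0$, then $\xi_t\ge\eta\gamma_t$ by Lemma 6. Each summand in (4) is at most $\gamma_t^2/(2m)$, so (5) gives

$$
F(x^t)-F(\bar x)\le\frac{|A|\gamma_t^2}{2m}\Big(1-\frac ks\,\eta^2m^2\Big)\le0.
$$

Lemma 8 finishes the proof. $\square$

## 4 Counterexamples

Partition $d=k+s$ coordinates into a set $T$ of size $k$ and a set $S$ of size $s$. Put $u=\mathbf 1_T/\sqrt k$ and $v=\mathbf 1_S/\sqrt s$, and let $\bar x=v$.

*Proof of Proposition 5.* Let $L=(M+m)/2$ and $D=(M-m)/2$, and define

$$
F(x)=\tfrac12(x-v)^\top H(x-v),\qquad H=L\cdot\mathrm{Id}+D(uv^\top+vu^\top).
$$

The eigenvalues of $H$ lie in $\{m,L,M\}$. At $x^0=(D/L)u$ the gradient is $-(mM/L)v$, so $x^0$ minimizes $F$ on $S^0=T$. We have

$$
\xi_0=\frac D{L\sqrt k},\qquad\eta\gamma_0=\frac{\eta mM}{L\sqrt s}.
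$$

The upper bound on $k$ says exactly that $\eta\gamma_0<\xi_0$. Thresholding therefore retains $T$, and the algorithm never moves. $\square$

Starting at zero does not make (3) sufficient either. Take $r=1$, $k=2s$, $S^0=\emptyset$ and

$$
F(x)=\tfrac12\|x_T\|^2+\tfrac12\big(2\langle u,x\rangle+\langle v,x\rangle-1\big)^2+\tfrac12\|x_S-\langle v,x\rangle v\|^2.
$$

Here $\nabla F(v)=0$, $m=3-2\sqrt2$ and $M=3+2\sqrt2$. For any fixed $\eta<1/M$, condition (3) holds once $s$ is large.

The minimizer on a set $R\subset T$ is $2c\,u_R$, where $c=(1+4|R|/k)^{-1}$. Its gradient entries have magnitude $2c/\sqrt k$ on $T\setminus R$, and the smaller magnitude $c/\sqrt s$ on $S$. So the first $k$ iterations select all of $T$. The algorithm then terminates, because $\eta c/\sqrt s<2c/\sqrt k$.

The step that fails in [12] is Lemma 15 of its supplement, which asserts a contraction rate independent of $r/s$. For $F(x)=\frac12\|x-v\|^2$ and $S^0\cap S=\emptyset$, one iteration can remove at most a fraction $r/s$ of the objective gap.

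## 5 Conclusion and Future Work

Support recovery for PHT follows from the gain of the best single exchange, integrated over a gradient threshold. The argument treats all values of $r$ at once and gives $O(s\kappa)$ iterations.

Because the proof credits only one exchange per iteration, it does not explain the speedup for larger $r$ seen in the experiments of [12]. It also leaves a gap between the sparsity levels of Theorem 4 and Proposition 5. Both points deserve further study.

## A Comparisons for Section 2

### A.1 Theorem 3 of [12]

That theorem takes $k=s$ and uses the parameters $m,M$ at level $2s+r$. With $\nu=\sqrt{s-r+2}$ and $\lambda\in(0,1)$, it assumes

$$
\eta'\le1,\qquad\beta:=(\sqrt2+\nu)(\kappa-\eta')\in(0,1),\qquad\bar x_{\min}\ge\frac{2\nu+6}{\lambda m}\|\nabla_{s+r}F(\bar x)\|.
$$

It asserts recovery within

$$
t_{\max}=\Big(2+\frac{\log(\sqrt2\,\kappa/(1-\lambda))}{\log(1/\beta)}\Big)s
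$$

iterations. Since $\nu\ge\sqrt2$, these hypotheses imply those of our Theorem 3.

To compare the bounds, put $\delta=\kappa-1$, so that $\sqrt8\,\delta\le\beta<1$. The inequality $\beta\log(1/\beta)\le1/e$ gives $1/\log(1/\beta)\ge e\beta\ge7.5\,\delta$. The inequality $\log(1+\delta)\ge\delta-\delta^2/2$ gives $\log(\sqrt2\,\kappa)\ge\frac13+\frac45\delta$. Hence

$$
\frac{t_{\max}}s-\Big(5\kappa-\frac{10}3\Big)\ge\Big(2+\frac52\delta+6\delta^2\Big)-\Big(\frac53+5\delta\Big)=6\delta^2-\frac52\delta+\frac13>0,
$$

because the discriminant $\frac{25}4-8$ is negative.

### A.2 Theorem 4 of [12]

Besides (3) and $\eta<1/M$, that theorem assumes $\bar x_{\min}\ge\frac{\sqrt\kappa+3}{\lambda m}\|\nabla_{k+s}F(\bar x)\|$ for some $\lambda\in(0,1)$. This implies (1). It asserts support inclusion within

$$
t_{\max}=\Big(2+\frac{3\log\kappa+2\log(2/(1-\lambda))}{\log(1/\mu)}\Big)s
$$

iterations, where $\mu=1-\eta m(1-\eta M)/2$. Using $1+\eta M\ge2\eta M$ and $\log(1/\mu)\le(1-\mu)/\mu$, we get

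$$
\frac{4\kappa}{1-\eta^2M^2}\le\frac1{1-\mu}\le1+\frac1{\log(1/\mu)}.
$$

Since $2\log2>1$, it follows that $N_0\le\big(2+1/\log(1/\mu)\big)s\le t_{\max}$.

## B Technical Lemma

**Lemma 9.** *Let $x^\star$ minimize $F$ over the vectors supported in $S$. If (6) holds and $F(x^N)\ge F(x^\star)$, then $N\le(4\kappa-13/5)s/\theta$.*

*Proof.* We repeat the proof of Lemma 7 with a smaller right side in (7). We may assume $\kappa>1$, since otherwise we can decrease $m$ and pass to the limit. Put $\sigma=\sqrt{1-1/\kappa}$ and $b_i=|x_i^\star|$. Indices with $b_i=0$ are omitted from the sums below.

Suppose that $\gamma_t\le\tau$, and put $p_i=\tau/(Mb_i)$. Obtain $y$ from $x^\star$ by multiplying each coordinate $i\in A$ by $c_i=(1-p_i)_+/\sigma^2$. Bound $F(x^t)-F(y)$ as in (4). Bound $F(y)-F(x^\star)$ by RSS, noting that $\nabla F(x^\star)$ vanishes on $S$. Adding the two bounds gives

$$
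\begin{aligned}
F(x^t)-F(x^\star)&\le\sum_{i\in A}\Big(\tau c_ib_i-\frac m2c_i^2b_i^2+\frac M2(c_i-1)^2b_i^2\Big)\\
&=\frac M2\sum_{i\in A}b_i^2\big(1-2(1-p_i)c_i+\sigma^2c_i^2\big)
\le\frac M2\sum_{i\in S}b_i^2\,\varphi\Big(\frac\tau{Mb_i}\Big),
\end{aligned}
$$

where $\varphi(p)=\big(1-(1-p)_+^2/\sigma^2\big)_+$.

So (7) holds with this last expression on the right. Integrating against $2\tau^{-3}d\tau$ gives $\theta N\le Cs$, where, by integration by parts,

$$
C=\int_0^\infty\frac{2\varphi(p)}{p^3}\,dp=\frac2{\sigma^2}\int_{1-\sigma}^1\frac{1-p}{p^2}\,dp=\frac2{\sigma^2}\Big(\frac\sigma{1-\sigma}+\log(1-\sigma)\Big).
$$

Finally, use $\log(1-\sigma)\le-\sigma-\sigma^2/2-\sigma^3/3$, the identity $4\kappa=\frac2{1-\sigma}+\frac2{1+\sigma}$, and the arithmetic–geometric mean inequality:

$$
C\le\frac2{1-\sigma}-1-\frac{2\sigma}3=4\kappa-\frac13-\Big(\frac2{1+\sigma}+\frac{2(1+\sigma)}3\Big)\le4\kappa-\frac13-\frac4{\sqrt3}<4\kappa-\frac{13}5.\qquad\square
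$$
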